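# Binarized Canonical Polyadic Decomposition Attains the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarized CP decomposition (B-CP) represents a knowledge graph with one bit per parameter. Its full expressiveness theorem uses 24 bits per triple when there are equally many entities and relations. We determine how many bits are really needed for a typical graph of this shape. Almost every Boolean $n\times n\times n$ tensor is exactly the sign of a sum of $(1+o(1))n^2/3$ rank-one sign tensors. This is one bit per triple, which no encoding of any kind can improve. More generally, B-CP attains Shannon's rate–distortion function at every error rate, and it still does so when only a constant fraction of the triples is labelled. The proof shows that the labels generated by a random B-CP model of this dimension have nearly maximal entropy, and then removes the remaining errors with $o(n^2)$ extra components.

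## 1. Introduction

A knowledge graph records which triples (subject, object, relation) are true. An embedding model assigns a $D$-dimensional vector to each of the $N_e$ entities and $N_r$ relations, and judges a triple by a score computed from its three vectors. To reduce the memory these vectors occupy, Kishimoto, Hayashi, Akai and Shimbo [1] restricted the entries of the CP model to two values (see also [2]). They found experimentally that the resulting model, B-CP, is 10 to 20 times smaller than CP at equal accuracy. They also proved that it represents every knowledge graph when $D=8N_eN_r$.

This leaves open how good B-CP is as a means of storage. Its decoder only takes a majority vote of $D$ three-bit parities. It has no random codebook, and every stored bit takes part in the scores of a whole slice of triples. One might expect such a rigid format to waste a constant fraction of its bits, as the binary perceptron does.

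We prove that for $N_e=N_r=n$ it wastes a vanishing fraction. On a random graph, the smallest B-CP model has the size prescribed by information theory, both without errors and at every fixed error rate. No other numerical precision, score function or compression scheme is asymptotically smaller. Table 1 summarizes the results, with $h$ denoting the binary entropy.

**Table 1.** Dimension and model size for $N_e=N_r=n$.

| Model | Graphs | Reproduces | Dimension | Size per triple |
|---|---|---|---|---|
| CP [3] | all | all labels | $n^2$ | 3 reals |
| B-CP [1] | all | exact 0/1 values | $8n^2$ | 24 bits |
| **B-CP, Theorem 1** | almost all | all labels | $\sim n^2/3$ | 1 bit (optimal) |
| **B-CP, Theorem 1** | almost all | all but a fraction $\delta$ | $\sim(1-h(\delta))n^2/3$ | $1-h(\delta)$ bits (optimal) |

The result concerns the existence of a model, not the time needed to train it. It also differs in scope from the theorem of [1], which covers every graph of every shape and prescribes the values of the scores rather than their signs.

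## 2. Related Work

### 2.1. Expressiveness of Embeddings

Explicit constructions give full expressiveness for CP and SimplE [3], TuckER [4] and B-CP [1]. Malykhin [5] showed that almost all sign tensors need dimension $\Omega(n^2)$ even with real factors. Sums of sign tensors with real coefficients are used for compression in [6].

### 2.2. Capacity of Binary Models

The capacity of the perceptron with binary weights was predicted to be about $0.833$ labels per weight [7], and is provably below $0.847$ [8]. Replica calculations indicate that parity machines and certain non-monotone perceptrons reach the Shannon limit [9, 10, 11]. In these models each label comes with its own random input vector. B-CP has no such randomness.

### 2.3. Inference in Tensor Models

Mutual information formulas are known for tensors of fixed rank [12, 13]. Cavaliere et al. [14] give a replica analysis for sparsely observed tensors with $1\ll D\ll n$, including binary factors and sign outputs. Jha, Mazzali and Xu [15] recover planted components from real-valued entries at ranks up to $n^2/\mathrm{polylog}\,n$. We need an exact entropy at rank proportional to $n^2$.

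Our proof borrows several ideas: the cavity method [16], the area identity for erasure channels [17], random pinning [18], Hamilton–Jacobi comparison [19], Marton's coupling [20], and Stein kernels [21]. The final correction combines Maurey's sampling argument with a multistage scheme in the spirit of Kim and Roche [22].

## 3. Notation and Preliminaries

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in bits. The $d$th column of a matrix $B$ is $b_d$, its $j$th row is $b_{j:}$, and $B_S$ consists of the columns in $S$. The matrix $B\odot C$ has columns $b_d\otimes c_d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$ for the entrywise $\ell_4$ norm. The symbol $o_P$ refers to convergence in probability.

We use five standard facts.

**(F1)** (Fano's inequality.) If two random strings of length $M$ over a fixed alphabet have expected Hamming distance $o(M)$, then each has conditional entropy $o(M)$ given the other.

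**(F2)** (Marton [20].) A law $\mu$ and a product law $Q$ on strings of length $M$ can be coupled with expected Hamming distance at most $\sqrt{M\,\mathrm{KL}(\mu\|Q)}$.

**(F3)** ([23, Theorem 4.4.5].) A uniform $\ell\times m$ sign matrix has norm $O(\sqrt\ell+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$.

**(F4)** (Tikhomirov [24, Theorem 1].) Let $X_1,\dots,X_N\in\mathbb R^p$, with $N\ge 2p$, be i.i.d., centered and isotropic. Suppose that $\|X_i\|^2=p$ and $\mathbb E\langle X_i,v\rangle^4\le 9$ for unit vectors $v$. Then $\|N^{-1}\sum X_iX_i^{\mathrm T}\|=O(1)$ with probability at least $1-1/p$.

The hypotheses hold for the tensor product of two independent uniform sign vectors. Let $B,C$ be independent uniform $\ell\times D$ sign matrices with $D\asymp\ell^2$, and put $K=D^{-1/2}B\odot C$. Adding columns if necessary, we get $\|K\|=O(1)$ with probability at least $1-\ell^{-2}$. Since $\|K\|\le\ell$ always, also $\mathbb E\|K\|^2=O(1)$.

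**(F5)** Let $u,u'\in\mathbb R^M$ be random, where each $u_i$ is $D^{-1/2}$ times a sum of $D\to\infty$ independent uniform signs. If $\|u-u'\|=o_P(\sqrt M)$, then the expected number of sign disagreements is $o(M)$. Indeed, for every $\epsilon>0$ their number is at most $\#\{i:|u_i|\le\epsilon\}+\|u-u'\|^2/\epsilon^2$, and the central limit theorem bounds the first term.

## 4. Binarized Decomposition of Knowledge Graphs

### 4.1. Labelled Graphs

A labelled graph is a tensor $\mathcal X\in\{+1,-1,0\}^{n\times n\times n}$. The entry $x_e$ says whether the triple $e=(i,j,k)$ is true, false or unknown. For $\beta\in(0,1]$, let $Q_\beta$ be the law with independent entries taking these values with probabilities $\beta/2$, $\beta/2$ and $1-\beta$. Thus $Q_1$ is the uniform law on Boolean tensors.

### 4.2. B-CP Models

A B-CP model of dimension $D$ is a triple $U=(A,B,C)$ of $n\times D$ sign matrices, and occupies $3nD$ bits. Its score is

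$$\theta_{ijk}=\sum_{d=1}^D a_{id}b_{jd}c_{kd}.$$

The positive scale $\Delta$ of [1] does not affect signs, so we omit it. A triple $e$ is *misclassified* if $x_e\ne0$ and $x_e\theta_e\le0$. Let $D_\delta(\mathcal X)$ be the least dimension of a model that misclassifies at most a fraction $\delta$ of the labelled triples.

## 5. Storage Capacity of B-CP

### 5.1. Main Result

Fix $\beta\in(0,1]$ and $\delta\in[0,1/2)$, and put $\rho=\beta(1-h(\delta))$.

**Theorem 1.** *If $\mathcal X\sim Q_\beta$, then*

$$\frac{3n\,D_\delta(\mathcal X)}{n^3}\longrightarrow\rho\quad\text{in probability as }n\to\infty.$$

*In particular, almost every Boolean tensor is represented without error in dimension $(1+o(1))n^2/3$.*

*Proof.* See Appendix B. ∎

The lower bound is a counting argument that applies to any decoder. The content of the theorem is that B-CP meets it.

### 5.2. Labels Generated by a Random Model

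Let $D$ be odd and let $U$ be uniform. Let $\omega_e$ be independent noise variables, equal to $+1$, $-1$ and $0$ with probabilities $\beta(1-\delta)$, $\beta\delta$ and $1-\beta$. Write $H(\omega)$ for the entropy of one of them. Define the *planted labels* $\mathcal Y$ by $y_e=\omega_e\operatorname{sign}\theta_e$. Each $y_e$ has the same law as an entry under $Q_\beta$, and has entropy $H(\omega)+\rho$. Hence

$$\mathrm{KL}(\mathcal Y\,\|\,Q_\beta)=\rho n^3-I(U;\mathcal Y)=\rho n^3-3nD+H(U\mid\mathcal Y).\tag{1}$$

**Theorem 2.** *If $D$ is odd and $3D/n^2\to\rho$, then $H(U\mid\mathcal Y)=o(n^3)$. Equivalently, $\mathrm{KL}(\mathcal Y\|Q_\beta)=o(n^3)$.*

*Proof.* See Appendix A. ∎

We prove this by adding one row at a time to each factor. Given the old labels and the embedding of a new entity, the scores of its slice behave like known means plus independent Gaussian noise. This bounds from below the information carried by the slice, and yields a differential inequality for $H(U\mid\mathcal Y)$.

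The main difficulty is the independence. Given the factors, a slice has a covariance matrix of order $n^2$ and rank at most $D\approx\rho n^2/3$, which is far from a multiple of the identity. Lemma A.4 shows that the relevant matrix becomes isotropic after averaging over the posterior.

## 6. Conclusion

On random graphs with equally many entities and relations, B-CP is an asymptotically optimal code at every error rate. The optimal constants for the worst graph, for $N_r\ll N_e$, and for graphs with few true triples are not determined here. Nor do we know how close to the limit an efficient training algorithm can come.

## Appendix A. Proof of Theorem 2

**Definition A.1.** Consider the planted model with side $\ell$ in place of $n$. Let $W$ be obtained from $U$ by erasing each bit independently with probability $s$. Put

$$R_\ell(s)=H(U\mid\mathcal Y,W),\qquad z=H(U_t\mid\mathcal Y,W),$$

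where $U_t$ is any one bit of $U$. By symmetry, $z$ does not depend on $t$.

**Lemma A.1.**

(a) $R_\ell(s)=3\ell Ds+\ell^3H(\omega)-H(\mathcal Y\mid W)$.

(b) *$R_\ell$ is convex, $0\le R_\ell'\le3\ell D$, and $sR_\ell'(s)=\sum_tH(U_t\mid\mathcal Y,W)$.*

(c) *The same holds for unequal sides, with $3\ell D$ and $\ell^3$ replaced by the numbers of bits and triples. If all sides are at most $\ell$, deleting one row of a factor together with its triples changes $R(s)$ by $O(D+\ell^2)$.*

*Proof.* For (a), expand $I(U;\mathcal Y\mid W)$ in both ways. For (b), give each bit its own erasure probability $s_t$, and let $W_{-t}$ omit position $t$. Then

$$H(U\mid\mathcal Y,W)=s_tH(U_t\mid\mathcal Y,W_{-t})+H(U\mid\mathcal Y,W_{-t},U_t).$$

Thus $R_\ell'(s)=\sum_tH(U_t\mid\mathcal Y,W_{-t})$, which increases with $s$. Neither argument uses equality of the sides, and the last claim follows from (a). ∎

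**Definition A.2.** Fix $s\in(0,1)$. A sequence of pairs $(\ell,D)$, with $\ell\to\infty$ and odd $D\asymp\ell^2$, is *regular* if $R_\ell/(3\ell D)$ converges pointwise to a function that is differentiable at $s$. By convexity the derivatives at $s$ then converge, and so does $z$.

In Lemmas A.2–A.5 we fix a regular sequence and delete the last subject. Thus $U=(A,B,C)$, where $A$ has $\ell-1$ rows, and $\mathcal O=(\mathcal Y,W)$ is the observation of this reduced system. By Lemma A.1(c), $R^-(s)=H(U\mid\mathcal O)$ is convex and has the same normalized limit as $R_\ell$.

A bar denotes conditional expectation given $\mathcal O$. Passing to a subsequence, assume that $\mathbb E\bar b_{jd}^2=\mathbb E\bar c_{kd}^2\to q$. Put

$$\sigma^2=1-q^2,\qquad \xi_d=b_d\otimes c_d-\bar b_d\otimes\bar c_d,\qquad \Xi=D^{-1/2}[\xi_1\cdots\xi_D].$$

Call a sequence of random variables $V$ *negligible* if $I(U;V\mid\mathcal O)=o(\ell^3)$. The lemmas below hold for arbitrary sequences. Their conclusions are therefore uniform over any family that satisfies the hypotheses uniformly.

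**Lemma A.2.** *If $V$ is negligible, then*

(a) $\mathbb E\,\|\mathbb E[U\mid\mathcal O,V]-\bar U\|_F^2=o(\ell^3)$;

(b) $\mathbb E\,\|\mathbb E[\Xi\mid\mathcal O,V]\|_F^2=o(\ell^2)$.

*Proof.* (a) Let $S$ contain each bit position with probability $\epsilon$, independently of everything else. Then

$$\begin{aligned}R^-(s)-I(U;V\mid\mathcal O)&=H(U_S\mid\mathcal O,V,S)+H(U\mid\mathcal O,V,S,U_S)\\&\le\epsilon\sum_tH(U_t\mid\mathcal O,V)+R^-(s-\epsilon s).\end{aligned}$$

By Lemma A.1(b),

$$\sum_tI(U_t;V\mid\mathcal O)\le s(R^-)'(s)-\frac{R^-(s)-R^-(s-\epsilon s)}{\epsilon}+o(\ell^3).$$

Divide by $\ell D$, let $\ell\to\infty$, and then let $\epsilon\to0$. Regularity shows that the left side is $o(\ell^3)$. Pinsker's inequality gives (a).

(b) The $(j,k)$ entry of $\xi_d$ is $(b_{jd}-\bar b_{jd})c_{kd}+\bar b_{jd}(c_{kd}-\bar c_{kd})$. Apply (a) to the second term. For the first, condition further on the row $c_{k:}$, use Jensen's inequality, and apply (a) to the negligible variable $(V,c_{k:})$. For each $k$, the squared conditional means have expected sum $o(\ell^3)$ over $j,d$. Sum over $k$ and divide by $D$. ∎

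The next lemma shows that a small perturbation makes the system independent of any short message about it.

**Lemma A.3.** *Let $J$ be a discrete random variable with $H(J)=o(\ell^3)$. There is a copy $(U^*,\mathcal O^*)$ of $(U,\mathcal O)$, independent of $J$, such that $\bar U^*=\mathbb E[U^*\mid\mathcal O^*]$ satisfies*

$$\mathbb E\|U-U^*\|_F^2+\mathbb E\|\bar U-\bar U^*\|_F^2=o(\ell^3).$$

*Proof.* List the independent inputs as $\zeta_1,\dots,\zeta_M$, where $M=O(\ell^3)$: first $A$, then $B$, then $C$, then the noise and the erasure indicators.

We use Marton's sequential coupling. Given $(J,\zeta_{<t})$, generate $\zeta_t^*$ from $\zeta_t$ and fresh randomness by a maximal coupling of the conditional law of $\zeta_t$ with its prior law. Then $\zeta_t^*$ has the prior law given $(J,\zeta_{<t},\zeta_{<t}^*)$. Hence $\zeta^*$ is independent of $J$, and every hybrid $(\zeta_{<t},\zeta^*_{\ge t})$ has the prior law. By Pinsker's inequality,

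$$\sum_t\mathbb P(\zeta_t\ne\zeta_t^*)\le\sum_t\sqrt{I(\zeta_t;J\mid\zeta_{<t})}\le\sqrt{MH(J)}=o(\ell^3).$$

This proves the claim for $U$.

The difference $\theta-\theta^*$ is a sum of three tensors with unfoldings

$$(A\odot B)(C-C^*)^{\mathrm T},\quad(A\odot C^*)(B-B^*)^{\mathrm T},\quad(B^*\odot C^*)(A-A^*)^{\mathrm T}.$$

Each pair joined by $\odot$ is uniformly distributed. So (F4) gives $\|\theta-\theta^*\|_F/\sqrt D=o_P(\ell^{3/2})$. By (F5), the strings $\mathcal O$ and $\mathcal O^*$ have expected distance $o(\ell^3)$. By (F1), each is negligible for the other system.

Lemma A.2(a) now places $\bar U$ and $\bar U^*$ within mean squared distance $o(\ell^3)$ of $\mathbb E[U\mid\mathcal O,\mathcal O^*]$ and $\mathbb E[U^*\mid\mathcal O,\mathcal O^*]$, respectively. These two are close by Jensen's inequality. ∎

**Corollary A.1.** *For each $j,k$, we have $D^{-1}\sum_d\bar b_{jd}^2\bar c_{kd}^2\to q^2$ in probability. Moreover, $\mathbb E\,\xi_d\xi_d^{\mathrm T}=\sigma_\ell^2\mathbf I$ with $\sigma_\ell^2\to\sigma^2$.*

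*Proof.* Take any random weights $w_d\in[0,1]$. For suitable random signs $\epsilon_j$,

$$\sum_j\Big|\sum_dw_d(\bar b_{jd}^2-q)\Big|=\sum_{j,d}\epsilon_jw_d(\bar b_{jd}^2-q).$$

Let $J$ record the signs, and the weights to precision $1/\ell$. Replacing $\bar B$ by the copy from Lemma A.3 shows that the expectation is $o(\ell D)$. Use this with $w_d=\bar c_{kd}^2$, and use its analogue for $C$ with $w_d=1$. Since rows are exchangeable, the first claim follows.

Negating a row of $B$ or $C$ preserves the prior and transforms $\mathcal O$ bijectively, because $D$ is odd. It negates exactly the corresponding entries of $\xi_d$. Thus $\mathbb E\,\xi_d\xi_d^{\mathrm T}$ is diagonal, and its diagonal is constant by symmetry. Finally, expand $1=\mathbb E(\xi_{d,jk}+\bar b_{jd}\bar c_{kd})^2$. The cross term vanishes in the limit by Lemma A.2(b), so $\sigma_\ell^2\to1-q^2$. ∎

**Lemma A.4.** *Let $\tau_1,\dots,\tau_D$ be i.i.d. with a fixed bounded nonnegative law of mean $\mu$, independent of $(U,\mathcal O)$. If $V$ is negligible and determines $\tau$, then*

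$$\mathbb E\,\big\|\mathbb E[\,\Xi\operatorname{diag}(\tau)\,\Xi^{\mathrm T}\mid\mathcal O,V]-\mu\sigma^2\mathbf I\big\|_F^2=o(\ell^2).$$

*Proof.* Let $U'$ be a conditionally independent copy of $U$ given $(\mathcal O,V)$, and put $\xi_d'=b_d'\otimes c_d'-\bar b_d\otimes\bar c_d$. For independent uniform indices $d,d'$, let

$$Z=\langle\xi_d,\xi'_{d'}\rangle/\ell.$$

With $\sigma_\ell$ in place of $\sigma$, the quantity to be bounded equals $\ell^2(\mathbb E[\tau_d\tau_{d'}Z^2]-\mu^2\sigma_\ell^4)$. It therefore suffices to prove

$$\limsup\mathbb E[\tau_d\tau_{d'}Z^2]\le\mu^2\sigma^4.\tag{A.1}$$

The variable $Z$ is a signed sum of four products of two *factors*. Each factor has the form $\langle p_d,p'_{d'}\rangle/\sqrt\ell$, where $P\in\{B,\bar B,C,\bar C\}$ and $P'\in\{B',\bar B,C',\bar C\}$.

*Step 1: typical values.* Generate $d'$ by choosing a uniform set $S$ of $\ell$ columns, and then a uniform element of $S$. Let $J$ record $S$, together with $\tau$ and the four matrices $P'_S$ to precision $\ell^{-5}$. Then $H(J)=O(\ell^2\log\ell)$.

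Take the copy given by Lemma A.3, and put $Z^*=\langle\xi_d^*,\xi'_{d'}\rangle/\ell$. Rounding changes $\tau_d\tau_{d'}(Z^*)^2$ by $o(1)$ uniformly. By independence and Corollary A.1,

$$\mathbb E[\tau_d\tau_{d'}(Z^*)^2]=\frac{\sigma_\ell^2}{\ell^2}\,\mathbb E\big[\tau_d\tau_{d'}\|\xi'_{d'}\|^2\big]+o(1)=\mu^2\sigma^4+o(1).$$

The last equality uses that $(U',\mathcal O,\tau)$ has the law of $(U,\mathcal O,\tau)$.

The mean square of a factor, over all $d$ and over $d'\in S$, is at most $\|P'_S\|^2\|P\|_F^2/(\ell^2D)$. By (F3) and Jensen's inequality, $\mathbb E\|P'_S\|^2=O(\ell)$. So each factor is bounded in probability. The same estimate with $P-P^*$ in place of $P$ shows that passing to the copy changes each factor by $o_P(1)$.

Hence $Z-Z^*\to0$ in probability. This proves (A.1) with $Z^2$ truncated at any fixed level. It remains to show that $Z^2$ is uniformly integrable.

*Step 2: the largest value.* For given $d'$, let $Z_{(1)}\ge\dots\ge Z_{(D)}$ be the values of $|Z|$ as $d$ varies. Split $\xi'_{d'}$ as in the proof of Lemma A.2(b). This gives

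$$|Z|\le\sum_{P\in\{B,\bar B\}}|\langle p_d,b'_{d'}-\bar b_{d'}\rangle|+\sum_{P\in\{C,\bar C\}}|\langle p_d,c'_{d'}-\bar c_{d'}\rangle|.$$

Consider a term of the first sum; the second is symmetric. Let $\pi$ record, for every $d'$, a maximizing $d$ and the sign of the inner product. Then

$$I(U';V,U,\pi\mid\mathcal O)\le I(U';V\mid\mathcal O)+D\log_2(2D)=o(\ell^3).$$

The signed maximizing columns form a matrix $P^\pi$ determined by $(\mathcal O,U,\pi)$. By Lemma A.2(a) for $U'$,

$$\sum_{d'}\mathbb E\max_d|\langle p_d,b'_{d'}-\bar b_{d'}\rangle|=\mathbb E\big\langle P^\pi,\ \mathbb E[B'\mid\mathcal O,V,U,\pi]-\bar B\big\rangle=o(\ell D).$$

Thus $\mathbb EZ_{(1)}=o(\ell)$. Since $|Z|\le4\ell$, we get $\mathbb EZ_{(1)}^2=o(\ell^2)$.

*Step 3: the remaining values.* Define

$$\Lambda=\max_{P\in\{B,\bar B,C,\bar C\}}\ \max_{T\ne\emptyset}\ \frac{\|P_T\|^2}{\ell+|T|\ln(eD/|T|)}.$$

Every moment of $\Lambda$ is bounded. For $B$ and $C$, this follows from (F3) and a union bound over at most $(eD/m)^m$ sets of each size $m$. For $\bar B$ and $\bar C$, it then follows by convexity.

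Apply Cauchy–Schwarz to the four products on the set of the $m$ largest values. This gives $Z_{(m)}\le4\Lambda(\ell/m+\ln(eD/m))$, and therefore

$$Z_{(m)}\le\min\{Z_{(1)},4\Lambda\ell/m\}+4\Lambda\ln(eD/m).$$

For uniform $m$, the variable $Z_{(m)}$ has the law of $|Z|$. The second term is bounded in $L^4$. Since $\sum_m\min(u,v/m)^2\le2uv$, the first has second moment at most $8\ell\,\mathbb E[\Lambda Z_{(1)}]/D$. This tends to zero by Step 2. Hence $Z^2$ is uniformly integrable. ∎

**Lemma A.5.** *Let $a\in\{\pm1\}^D$ be uniform and independent of $(U,\mathcal O)$. There is a coupling with a uniform sign vector $a^\circ$ and a standard Gaussian $g\in\mathbb R^{\ell^2}$ such that $a^\circ,g,\mathcal O$ are independent and*

$$\mathbb E\|a-a^\circ\|+\mathbb E\|\Xi a-\sigma g\|=o(\ell).$$

*Proof.* Apply Kantorovich–Rubinstein duality for each value of $\mathcal O$. It suffices to show

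$$\mathbb Ef_0(a,\Xi a)-\mathbb Ef_0(a,\sigma g)=o(\ell)\tag{A.2}$$

for every 1-Lipschitz function $f_0(a,w)$ depending on $\mathcal O$. Here $g$ is independent of everything else.

Fix $\eta\in(0,1)$, and let $f$ be the convolution of $f_0$ with $N(0,\eta^2\mathbf I)$. Then $|f-f_0|=O(\eta\ell)$. For a standard Gaussian $G$, we have $\nabla^2f=\eta^{-1}\mathbb E_G[\nabla f_0(\cdot+\eta G)G^{\mathrm T}]$. Bessel's inequality gives $\|\nabla^2f\|_F\le1/\eta$.

Obtain $\tilde a$ by replacing each coordinate of $a$, independently with probability $\eta$, by a uniform point of $[-1,1]$. Integration by parts gives $\mathbb E[\tilde a_d\varphi(\tilde a_d)]=\mathbb E[\tau_d\varphi'(\tilde a_d)]$ for smooth $\varphi$, where

$$\tau_d=\Big(\frac{1-\eta}{\eta}+\frac{1-\tilde a_d^2}{2}\Big)\mathbf 1\{|\tilde a_d|<1\},\qquad\mu=\mathbb E\tau_d=1-\tfrac23\eta.$$

For $t\in[0,1]$, put

$$w_t=\sqrt t\,\Xi\tilde a+\sqrt{(1-t)\mu\sigma^2+\eta^2}\;g,\qquad\psi(t)=\mathbb Ef(\tilde a,w_t).$$

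The coordinates of $a-\tilde a$ are independent, centered, of variance $O(\eta)$, and independent of $\Xi$. So the left side of (A.2) equals $\psi(1)-\psi(0)+O(\sqrt\eta\,\ell)$. Integration by parts in $\tilde a$ and $g$ gives

$$\psi'(t)=\frac1{2\sqrt t}\,\mathbb E\langle\Xi\operatorname{diag}(\tau),\nabla_w\nabla_af\rangle+\frac12\,\mathbb E\langle\Xi\operatorname{diag}(\tau)\,\Xi^{\mathrm T}-\mu\sigma^2\mathbf I,\nabla_w^2f\rangle.$$

The derivatives of $f$ and the vector $\tau$ are determined by $\mathcal O$ and $V_t=(\tilde a,w_t)$. The capacity bound for the Gaussian channel gives $I(U;V_t\mid\mathcal O)\le\frac12\ell^2\log_2(1+4/\eta^2)$. So $V_t$ is negligible, uniformly in $t$.

Condition on $(\mathcal O,V_t)$, and apply Lemmas A.2(b) and A.4 to the two terms. We obtain $|\psi'(t)|\le o(\ell)/\sqrt t$. Integrate over $t$ and then let $\eta\to0$. ∎

We also need one inequality between explicit functions on $[0,1]$. Put

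$$\chi(q)=h\Big(\frac{1-\sqrt q}2\Big),\qquad F(q)=\frac2\pi\arccos(q^2),\qquad\Psi(z)=z-\tfrac23z\ln z.$$

The function $\Psi$ is increasing and concave, and $F$ is concave. The function $\chi$ is concave because

$$1-\chi(q)=\sum_{j\ge1}\frac{q^j}{2j(2j-1)\ln2}.\tag{A.3}$$

**Lemma A.6.** $\Psi(\chi(q))\le F(q)$ *for all* $q\in[0,1]$.

*Proof.* Put $v=1-q$, and first suppose that $0<v\le0.04$. Topsøe's inequality $h(p)\le(4p(1-p))^{1/\ln4}$ [25] gives $\chi(q)\le v^{0.72}$. Hence

$$\Psi(\chi(q))\le\sqrt v\cdot v^{0.22}\big(1+0.48\ln(1/v)\big)\le1.254\sqrt v,$$

since the factor multiplying $\sqrt v$ increases on $(0,0.04]$. On the other hand, $\arccos t\ge\sqrt{2(1-t)}$ gives $F(q)\ge\frac4\pi\sqrt{v(1-v/2)}\ge1.26\sqrt v$. The case $v=0$ follows by continuity.

For larger $v$, the concave function $\Psi\circ\chi$ lies below its tangents. These are computed from $\Psi'(z)=\frac13-\frac23\ln z$ and $\chi'(m^2)=-\operatorname{artanh}(m)/(2m\ln2)$. Each line in the following table lies above the indicated tangent for $0\le v\le 1$.

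| Range of $v$ | Tangent at $\sqrt q=$ | Line | Line at endpoints, at most | $F$ at endpoints, at least |
|---|---|---|---|---|
| $[0.04,0.15]$ | $0.95$ | $0.163+2.115v$ | $0.248,\ 0.481$ | $0.253,\ 0.485$ |
| $[0.15,0.30]$ | $0.88$ | $0.298+1.216v$ | $0.481,\ 0.663$ | $0.485,\ 0.673$ |
| $[0.30,0.65]$ | $0.75$ | $0.462+0.693v$ | $0.670,\ 0.913$ | $0.673,\ 0.921$ |
| $[0.65,1]$ | $0$ | $0.760+0.240v$ | $0.916,\ 1$ | $0.921,\ 1$ |

Since $F$ is concave, it lies above each line throughout the corresponding range. ∎

These lemmas bound the effect of enlarging the cube by one.

**Lemma A.7.** *Along every regular sequence,*

$$R_\ell(s)-R_{\ell-1}(s)\le3Dz-3\rho\ell^2\Psi(z)+o(\ell^2).$$

*Proof.* It suffices to consider subsequences on which $q$ is defined as above. Let $a$ be the embedding of the deleted subject, and put $K=D^{-1/2}B\odot C$. The labels of its slice are $y=\omega\circ\operatorname{sign}(Ka)$, where $\circ$ is the entrywise product. We first show that

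$$H(y\mid\mathcal O,a)\ge\ell^2\big(H(\omega)+\rho F(q)\big)-o(\ell^2).\tag{A.4}$$

For $q=1$, this follows by conditioning on $U$. Suppose that $q<1$.

Put $\bar K=\mathbb E[K\mid\mathcal O]$, so that $K=\bar K+\Xi-\mathbb E[\Xi\mid\mathcal O]$. In the coupling of Lemma A.5,

$$Ka-(\bar Ka^\circ+\sigma g)=\bar K(a-a^\circ)+(\Xi a-\sigma g)-\mathbb E[\Xi\mid\mathcal O]\,a.$$

This has norm $o_P(\ell)$, by (F4) and Lemmas A.5 and A.2(b). Let $y^\circ=\omega\circ\operatorname{sign}(\bar Ka^\circ+\sigma g)$, with the same independent noise. By (F5), the strings $(a,y)$ and $(a^\circ,y^\circ)$ have expected distance $o(\ell^2)$. Both $a$ and $a^\circ$ have entropy $D$ given $\mathcal O$. So (F1) gives

$$H(y\mid\mathcal O,a)\ge H(y^\circ\mid\mathcal O,a^\circ)-o(\ell^2).$$

Given $(\mathcal O,a^\circ)$, the entries of $y^\circ$ are independent. Let $m$ be the conditional mean of one of the signs before noise. By (A.3), the conditional entropy of that entry is

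$$h(\beta)+\beta\,\chi\big((1-2\delta)^2m^2\big)\ge H(\omega)+\rho(1-m^2).$$

A row of $\bar K$ has entries bounded by $D^{-1/2}$. Its squared norm tends to $q^2$ in probability, by Lemma A.2(b) and Corollary A.1. Thus each entry of $\bar Ka^\circ$ converges in law to $N(0,q^2)$.

Consequently, $\mathbb Em^2$ tends to the expected product of the signs of two standard Gaussians with correlation $q^2$. This equals $\frac2\pi\arcsin(q^2)=1-F(q)$, which proves (A.4).

Now let $W_a$ be the part of $W$ that belongs to $a$. By subadditivity,

$$I(a;y\mid\mathcal O,W_a)=Ds-H(a\mid\mathcal O,W_a,y)\ge D(s-z).$$

Also $z\le H(b_{jd}\mid\mathcal O)=\mathbb E\chi(\bar b_{jd}^2)\le\chi(q)+o(1)$. Together with (A.4) and Lemma A.6, this yields

$$H(y\mid\mathcal O,W_a)\ge\ell^2\big(H(\omega)+\rho\Psi(z)\big)+D(s-z)-o(\ell^2).$$

The left side is the entropy of one slice given all other labels and all of $W$. Passing from side $\ell-1$ to side $\ell$ adds three such slices, which overlap in $O(\ell)$ triples. By the chain rule, $H(\mathcal Y\mid W)$ increases by at least three times this entropy, minus $O(\ell)$. Lemma A.1(a) completes the proof. ∎

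It remains to integrate this inequality.

**Theorem A.1** (Theorem 2). *If $D$ is odd and $3D/n^2\to\rho$, then $R_n(1)=o(n^3)$.*

*Proof.* Put $r_n(\ell/n,s)=R_\ell(s)/(3nD)$, and interpolate linearly in the first variable. By Lemma A.1, these functions are uniformly Lipschitz on $[0,1]^2$. Let $r$ be any uniform subsequential limit. It vanishes when $x=0$ or $s=0$, and $r(x,\cdot)$ is convex and $x$-Lipschitz. We must show that $r(1,1)=0$.

Fix $s_1,x_1\in(0,1)$ and $\eta>0$. Define

$$\phi(x,s)=x(1-x^2)\,(s/s_1)^{1/(1-x^2)}.$$

For $x,s>0$, differentiation gives

$$\partial_x\phi=u-3x^2\big(u-\tfrac23u\ln u\big),\qquad\text{where }u=\frac{s\,\partial_s\phi}{x}=(s/s_1)^{1/(1-x^2)}.\tag{A.5}$$

Suppose that $r-\phi-\eta x$ has a positive maximum on $[0,x_1]\times[0,1]$, attained at $(x_0,s_0)$. Then $x_0,s_0>0$. Also $s_0<1$, because $\partial_s\phi(x_0,1)>x_0$.

Up to an additive constant, the smooth function $\phi(x_0,\cdot)$ touches the convex function $r(x_0,\cdot)$ from above at $s_0$. Hence $r(x_0,\cdot)$ is differentiable there, with the same derivative. Every sequence with $\ell/n\to x_0$ is therefore regular at $s_0$, and $z\to u(x_0,s_0)$. By Lemma A.7 and (A.5),

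$$\limsup\frac{R_\ell(s_0)-R_{\ell-1}(s_0)}{3D}\le\partial_x\phi(x_0,s_0).$$

This holds for every such sequence. So there is $\epsilon>0$ such that, for large $n$ in the chosen subsequence, the quotient is at most $\partial_x\phi(x_0,s_0)+\eta/2$ whenever $|\ell/n-x_0|\le\epsilon$. Summing over $\ell$ gives

$$r(x_0,s_0)-r(x,s_0)\le(x_0-x)\big(\partial_x\phi(x_0,s_0)+\eta/2\big)$$

for $x$ slightly below $x_0$. By maximality, the left side is at least $(x_0-x)(\partial_x\phi(x_0,s_0)+\eta)-o(x_0-x)$. This is a contradiction.

Thus $r\le\phi+\eta x$. Letting $\eta\to0$ and $s_1\to1$ gives $r(x_1,1)\le x_1(1-x_1^2)$. Letting $x_1\to1$ gives $r(1,1)=0$. ∎

## Appendix B. Proof of Theorem 1

Theorem 2 and (F2) give a model that fits a random graph up to $o(n^3)$ additional errors. To remove these errors, we must change a few scores without disturbing the many scores that are close to zero.

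**Lemma B.1.** *A real $n\times n\times m$ tensor $\mathcal T$ lies in $3m^{1/4}\|\mathcal T\|_4$ times the convex hull of the rank-one sign tensors.*

*Proof.* Let $\mathcal G$ satisfy $\langle\mathcal G,a\otimes b\otimes c\rangle\le1$ for all sign vectors. Choose $b,c$ uniformly and then $a$ optimally. This gives $\sum_i\mathbb E|b^{\mathrm T}G_{i::}c|\le1$. The fourth moment bound in (F4) and Hölder's inequality give $\mathbb E|b^{\mathrm T}G_{i::}c|\ge\|G_{i::}\|_F/3$.

Put $\gamma_{ij}=\|G_{ij:}\|$. We have shown that $\sum_i\|\gamma_{i:}\|\le3$, and likewise $\sum_j\|\gamma_{:j}\|\le3$. Littlewood's mixed norm inequality [26] states that

$$\Big(\sum_{i,j}\gamma_{ij}^{4/3}\Big)^{3/4}\le\Big(\sum_i\|\gamma_{i:}\|\Big)^{1/2}\Big(\sum_j\|\gamma_{:j}\|\Big)^{1/2}.$$

Hence $\langle\mathcal G,\mathcal T\rangle\le3(\sum_{i,j}\|T_{ij:}\|^4)^{1/4}\le3m^{1/4}\|\mathcal T\|_4$. The claim follows by duality. ∎

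**Lemma B.2.** *Fix $0<\nu\le\kappa\le1$, and let $n$ be large. For every real $n\times n\times n$ tensor with $\|\mathcal T\|_4\le\nu n^{7/4}$, there is a B-CP model of dimension $O(\nu n^2/\kappa)$ whose scores differ from $\mathcal T$ by less than $\kappa n$ in every entry. The implied constant is absolute.*

*Proof.* We first describe one round, with parameters $N\le n$ and $\lambda>0$. Split the relations into $N$ groups of size at most $2n/N$. Let $\mathcal T_u$ be the part of $\mathcal T$ in group $u$, and put $M_u=\lceil2(2n/N)^{1/4}\|\mathcal T_u\|_4\rceil$.

Call $2a\otimes b\otimes c$ an *atom* if $a,b$ are sign vectors and $c$ has signs on the group and zeros elsewhere. An atom is the sum of two B-CP components, obtained by filling the zeros with $+1$ and with $-1$.

By Lemma B.1, we can sample $M_u$ independent atoms whose sum has mean $\mathcal T_u$. By Hölder's inequality, the dimension used over all groups is

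$$2\sum_uM_u=O\big(N+\sqrt N\,n^{1/4}\|\mathcal T\|_4\big).\tag{B.1}$$

Subtract the sampled atoms from $\mathcal T$, and let $\mathcal T'$ retain only the residual entries that exceed $\lambda$ in absolute value. A residual entry in group $u$ has eighth moment $O(M_u^4)$. Therefore

$$\mathbb E\|\mathcal T'\|_4^4=O\Big(\lambda^{-4}\,\frac{n^3}{N}\sum_uM_u^4\Big).$$

For some outcome and an absolute constant $L\ge1$, it follows that

$$\|\mathcal T'\|_4\le\frac L\lambda\Big(n^{3/4}+\frac n{\sqrt N}\|\mathcal T\|_4\Big).\tag{B.2}$$

Now iterate, using the output $\mathcal T'$ of each round as the next target. Let $p_*$ be the least integer with $4^{p_*}\ge2n^{3/4}$. In round $p=0,\dots,p_*-1$, take

$$\lambda_p=2^{-p-2}\kappa n,\qquad N_p=\lceil(8Ln/\lambda_p)^2\rceil.$$

Then $N_p=O(4^p/\kappa^2)$, which is at most $n$ for large $n$.

The target before round $p$ has $\ell_4$ norm at most $4^{-p}\nu n^{7/4}$. Indeed, the second term of (B.2) is at most one eighth of this bound. So is the first for large $n$, since it is $O(n^{1/8}/\kappa)$ while the bound exceeds $\nu n/2$.

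The final target has entries at most $\nu n/2$ in absolute value. The discarded residuals total less than $\kappa n/2$ in each entry. By (B.1), the total dimension is

$$\sum_{p<p_*}O\big(N_p+2^{-p}\nu n^2/\kappa\big)=O(\nu n^2/\kappa).\qquad∎$$

**Theorem B.1** (Theorem 1). *If $\mathcal X\sim Q_\beta$, then $3D_\delta(\mathcal X)/n^2\to\beta(1-h(\delta))$ in probability.*

*Proof.* *Lower bound.* Condition on the set of labelled triples, whose size is $m=(\beta+o_P(1))n^3$. A fixed model misclassifies at most $\delta m$ of them with probability at most $2^{-m(1-h(\delta))}$. There are at most $2^{3nD+1}$ models of dimension at most $D$. A union bound excludes $3D\le(\rho-\epsilon)n^2$ for every fixed $\epsilon>0$.

*Upper bound for $\delta>0$.* Take $0<\delta'<\delta$. Consider the planted model with noise parameter $\delta'$ and odd dimension $D\sim\beta(1-h(\delta'))n^2/3$. By Theorem 2, equation (1) and (F2), we can couple $(U,\mathcal Y)$ with $\mathcal X\sim Q_\beta$ so that

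$$\sum_e\mathbb P(x_e\ne y_e)=o(n^3).\tag{B.3}$$

Then $U$ misclassifies at most $(\beta\delta'+o_P(1))n^3$ triples of $\mathcal X$. With probability tending to one, this is less than $\delta m$. Let $\delta'\uparrow\delta$.

*Upper bound for $\delta=0$.* Use the same coupling with $\delta'=0$, so that $D\sim\beta n^2/3$. Fix $\kappa\in(0,1)$ and put

$$T_e=x_e\max(\kappa n-x_e\theta_e,\,0).$$

If $T_e\ne0$, then $|\theta_e|<\kappa n$ or $x_e\ne y_e$. In the first case $|T_e|\le2\kappa n$, and by the central limit theorem this case has probability $O(\kappa/\sqrt\beta)+o(1)$. The second case contributes $o(n^7)$ to $\mathbb E\|\mathcal T\|_4^4$, by Cauchy–Schwarz, (B.3) and $\mathbb E\theta_e^8=O(n^8)$. Hence

$$\mathbb E\|\mathcal T\|_4^4\le\big(O(\kappa^5/\sqrt\beta)+o(1)\big)n^7.$$

By Markov's inequality, Lemma B.2 applies with $\nu=\kappa^{9/8}$, except with probability $O(\sqrt{\kappa/\beta})+o(1)$. Append its $O(\kappa^{1/8}n^2)$ components to $U$. For every labelled triple, the new score $\theta'_e$ satisfies

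$$x_e\theta'_e>x_e\theta_e+\max(\kappa n-x_e\theta_e,0)-\kappa n\ge0.$$

So no triple is misclassified. Letting $\kappa\to0$ completes the proof. ∎
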